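# THE CONTINUUM LIMIT OF NON NEGATIVE KERNEL REGRESSION GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non Negative Kernel regression (NNK) replaces the $k$ nearest neighbors of a data point by a sparse weighted subset, which is meant to reflect the geometry of the data rather than the choice of $k$. We identify the operator that these neighborhoods compute. We consider $N$ independent samples on a closed connected manifold of dimension $d\ge2$, with a measurable density bounded above and below, and $\log N\ll k\ll N$. The kernel is the cosine kernel, or a Gaussian kernel with a convergent bandwidth whose square is much larger than the neighbor distances. We prove that the resolvents, eigenvalues and eigenvectors of the directed NNK graph Laplacian, normalized by mean squared edge length, converge in probability to those of an elliptic operator that depends on neither $k$ nor the density. If the Gaussian bandwidth tends to zero within this range, the limit is exactly the Laplace–Beltrami operator. This holds although all but a vanishing fraction of the points keep at most $d(d+3)/2$ neighbors, and pointwise consistency fails. We also obtain the limit of NNK label propagation from a labeled region.

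**Index Terms**— Polytope interpolation, graph Laplacian, manifold learning, homogenization, label propagation.

## 1. INTRODUCTION

Many learning methods begin by assigning a weighted neighborhood to each data point. Shekkizhar and Ortega [1, 2] obtain it by approximating the point, in kernel space, with a non negative combination of its $k$ nearest neighbors (KNN). They argue that the result adapts to the intrinsic geometry of the data, and they observe that it is robust to $k$. Their theory in [1] concerns one interpolation step from labeled neighbors. The other uses that they list, such as transductive learning and clustering, chain many neighborhoods together. For these one needs to know what the whole graph represents.

For $\epsilon$-graphs and KNN graphs the answer is a density weighted Laplacian [3, 4, 5], and the weight can be removed by density estimation [6]. These results use a regular density and a diverging number of neighbors, so that averaging takes place inside each neighborhood. The analyses [7, 8] of locally linear embedding [9], whose reconstruction weights are signed, also let the number of neighbors diverge. Armstrong and Venkatraman [10] reach bounded mean degree, with optimal rates, for the symmetric geometric graph on a homogeneous Poisson process in a Euclidean domain. Irregular point sets can be handled when vertex volumes are supplied [11]. None of these results applies to NNK. Its graph is directed, its weights can be arbitrarily close to degenerate, and its neighborhoods stay small and anisotropic as $N$ grows.

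In this paper we prove that the NNK graph nevertheless has a deterministic continuum limit, under the assumptions of Theorem 1. The limit does not involve the sampling density, which may be discontinuous. With a slowly vanishing Gaussian bandwidth, NNK recovers the Laplace–Beltrami spectrum without estimating a density or a tangent space. To our knowledge, no continuum limit was previously known for this graph.

The NNK weights define a random walk that is nearly a martingale, and averaging takes place along its path. Our starting point is therefore the theory of balanced random environments [12, 13, 14, 15]. From Berger and Deuschel [15], who treat non elliptic i.i.d. environments on $\mathbb Z^d$, we take the use of stopping times in the maximum principle of [16], and the idea of merging closed classes by a local modification. Here the weights are dependent, have no fixed range, and cannot be modified freely, so both steps must be derived from the NNK objective. To exclude spurious eigenvalues we develop a discrete version of Mooney's convex envelope argument [17].

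## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

The data $\mathcal X=\{x_1,\dots,x_N\}$ lie on a submanifold $\mathcal M\subset\mathbb R^D$ of dimension $d$. We write $\pi_x$ for the orthogonal projection onto $T_x\mathcal M$, $\nabla^2$ for the Riemannian Hessian, and $\Delta=\operatorname{tr}\nabla^2$. The second fundamental form acts linearly on symmetric matrices through $\mathrm{II}_x(vv^\top)=\mathrm{II}_x(v,v)$. We put $A:A'=\operatorname{tr}(AA')$. Euclidean balls are denoted by $B(x,R)$. A function on $\mathcal M$ is identified with its restriction to $\mathcal X$ when needed.

### 2.2. The NNK graph

We consider the Gaussian kernel and, for data on the unit sphere, the cosine kernel used in [1]:
$$K(x,y)=e^{-|x-y|^2/2\sigma_N^2},\qquad K(x,y)=\tfrac12(1+x\cdot y).$$
The *candidates* of $x\in\mathcal X$ are its $k$ nearest neighbors in $\mathcal X\setminus\{x\}$. NNK solves
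$$\min_{\theta\ge0}\ 1-2\sum_y\theta_yK(x,y)+\sum_{y,y'}\theta_y\theta_{y'}K(y,y'),\tag{1}$$
with sums over the candidates. Any minimizer may be chosen, as a measurable function of the unordered sample. Let $\hat k(x)$ be its number of nonzero entries, and let $w_{xy}=\theta_y/\sum_{y'}\theta_{y'}$ be the interpolation weights of [1]. We define the NNK Laplacian by
$$L_Nu(x)=\sum_yq_{xy}\,(u(y)-u(x)),\qquad q_{xy}=\frac{2d\,w_{xy}}{\sum_{y'}w_{xy'}|y'-x|^2}.\tag{2}$$
Thus $L_Nu$ is the leave one out interpolation residual of $u$, divided by the mean squared edge length. The dimension enters only as an overall factor.

## 3. THEORETICAL ANALYSIS OF THE NNK GRAPH

All proofs are in the supplementary material.

### 3.1. A general limit for the NNK Laplacian

**Theorem 1.** *There is a continuous field $\bar a(x)$ of positive definite symmetric matrices on $T_x\mathcal M$, of trace $d$, such that the operator $\mathcal L=\bar a:\nabla^2$ satisfies*
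$$\max_{x\in\mathcal X}\big|(\lambda-L_N)^{-1}f(x)-(\lambda-\mathcal L)^{-1}f(x)\big|\to0\quad\text{in probability}\tag{3}$$
*for all $\lambda\ge1$ and $f\in C(\mathcal M)$, under the following assumptions.*

1. *$\mathcal M$ is smooth, compact, connected and without boundary, and $d\ge2$.*
2. *The $x_i$ are i.i.d. with a measurable density $\rho$ bounded above and away from zero.*
3. *$k/\log N\to\infty$ and $k/N\to0$.*
4. *Either $\mathcal M$ lies in the unit sphere and $K$ is the cosine kernel, or $K$ is Gaussian with $\sigma_N\to\sigma\in[0,\infty)$ and $(k/N)^{1/d}/\sigma_N^2\to0$.*

*The matrix $\bar a(x)$ depends only on $\mathrm{II}_x$, the type of kernel and $\sigma$. Moreover, $\mathcal L=\Delta$ if $K$ is Gaussian with $\sigma=0$, and also, for either kernel, if $\mathcal M$ is a round sphere.*

**Remark 1.** The choice $k=\lceil\sqrt N\rceil$, $\sigma_N=1/\log N$ gives $\mathcal L=\Delta$ for every manifold and density satisfying assumptions 1 and 2.

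**Remark 2.** At small scales, NNK selects weights with zero tangential mean whose second moment matrix $A$ minimizes $Q_x(A)$, where
$$Q_x(A)^2=\begin{cases}\frac12\|A\|_F^2+\frac{\sigma^2}4|\mathrm{II}_x(A)|^2&\text{(Gaussian)},\\[2pt]\frac14|\mathrm{II}_x(A)|^2-\frac18(\operatorname{tr}A)^2&\text{(cosine)}.\end{cases}\tag{4}$$
The matrix $\bar a(x)$ is the long time average of $dA/\operatorname{tr}A$ along the walk that this rule defines on a Poisson process. Curvature can affect it. At a non umbilic point of a hypersurface with positive definite curvature, $\bar a(x)\ne I$ for all large $\sigma$ (Section 6.6).

### 3.2. Spectrum and sparsity

Theorem 1 alone leaves room for spurious eigenvalues. For instance, a graph made of two interleaved components could satisfy (3) with every eigenvalue doubled. The next result excludes this.

**Theorem 2.** *Under the assumptions of Theorem 1, fix a disc in $\mathbb C$ whose boundary contains no eigenvalue of $\mathcal L$. Let $f_1,\dots,f_n$, with $n\ge0$, be a basis of the sum of the generalized eigenspaces of $\mathcal L$ for eigenvalues in the disc. With probability tending to one, $L_N$ has exactly $n$ eigenvalues in the disc, counted with algebraic multiplicity. The corresponding invariant subspace has a basis $f_{N,1},\dots,f_{N,n}$ with*
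$$\max_{j\le n}\max_{x\in\mathcal X}|f_{N,j}(x)-f_j(x)|\to0\quad\text{in probability}.$$

**Proposition 1.** *Under the assumptions of Theorem 1, the following hold.*

1. ***Sparsity:*** *The fraction of points with $d+1\le\hat k(x)\le d(d+3)/2$ tends to one in probability.*
2. ***No pointwise consistency:*** *Let $K$ be Gaussian with $\sigma=0$, and let $\varphi$ be a smooth function whose Hessian is not everywhere a multiple of the metric. Then $L_N\varphi(x_1)-\Delta\varphi(x_1)$ does not tend to zero in probability.*

**Remark 3.** The first part confirms, in this setting, the link between $\hat k$ and intrinsic dimension proposed in [1, 2]. The second shows that Theorem 2 cannot be obtained from pointwise consistency.

## 4. CONSEQUENCES FOR NEIGHBORHOOD METHODS

We follow [1] in grouping applications according to whether a point and its neighbors are labeled (L) or unlabeled (UL).

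### 4.1. Label propagation (UL − L)

Harmonic label propagation [18, 19] requires each unlabeled value to equal the interpolation of its neighbors' values.

**Corollary 1.1.** *Under the assumptions of Theorem 1, let $\Omega\subset\mathcal M$ be open with smooth boundary and $\overline\Omega\ne\mathcal M$, and let $g$ be smooth. With probability tending to one, the equations*
$$u_N(x)=\sum_yw_{xy}u_N(y)\quad(x\in\mathcal X\cap\Omega),\qquad u_N=g\quad\text{on }\mathcal X\setminus\Omega$$
*have a unique solution. It converges in probability, uniformly on $\mathcal X$, to the solution of $\mathcal Lu=0$ in $\Omega$ with $u=g$ outside $\Omega$.*

**Remark 4.** The limit is unchanged by any reweighting of the data that preserves assumption 2. This is robustness to covariate shift. It also means that NNK propagation does not favor decision boundaries in regions of low positive density.

### 4.2. Comparison of datasets (UL − UL)

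**Corollary 2.1.** *Let two datasets on the same manifold satisfy the assumptions of Theorem 1 with the same type of kernel and the same $\sigma$. Their densities, sizes and values of $k$ may differ. As both sizes grow, their NNK Laplacians have the same limiting eigenvalues and eigenspaces, in the sense of Theorem 2.*

## 5. CONCLUSION

Under the assumptions of Theorem 1, sparse NNK neighborhoods determine a differential operator that depends only on the manifold and the kernel. Our results give no rate of convergence. They do not cover boundaries, symmetrized graphs, Gaussian bandwidths comparable to the neighbor distance, or the hard pseudo labels of the few shot algorithm in [1]. These are natural questions for further work.

## 6. REFERENCES

[1] S. Shekkizhar and A. Ortega, "Revisiting local neighborhood methods in machine learning," in *IEEE Data Science and Learning Workshop*, 2021.

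[2] S. Shekkizhar and A. Ortega, "Neighborhood and graph constructions using non-negative kernel regression," *arXiv:1910.09383*, 2019.

[3] M. Hein, J.-Y. Audibert, and U. von Luxburg, "Graph Laplacians and their convergence on random neighborhood graphs," *J. Mach. Learn. Res.*, 2007.

[4] N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev, "Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator," *Found. Comput. Math.*, 2020.

[5] J. Calder and N. García Trillos, "Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs," *Appl. Comput. Harmon. Anal.*, 2022.

[6] R. Coifman and S. Lafon, "Diffusion maps," *Appl. Comput. Harmon. Anal.*, 2006.

[7] D. Ting, L. Huang, and M. Jordan, "An analysis of the convergence of graph Laplacians," in *Int. Conf. on Machine Learning*, 2010.

[8] H.-T. Wu and N. Wu, "Think globally, fit locally under the manifold setup: Asymptotic analysis of locally linear embedding," *Ann. Statist.*, 2018.

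[9] S. Roweis and L. Saul, "Nonlinear dimensionality reduction by locally linear embedding," *Science*, 2000.

[10] S. Armstrong and R. Venkatraman, "Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds," *arXiv:2312.08149*, 2023.

[11] D. Burago, S. Ivanov, and Y. Kurylev, "A graph discretization of the Laplace–Beltrami operator," *J. Spectr. Theory*, 2014.

[12] G. Papanicolaou and S. R. S. Varadhan, "Diffusions with random coefficients," in *Statistics and Probability: Essays in Honor of C. R. Rao*, 1982.

[13] G. Lawler, "Weak convergence of a random walk in a random environment," *Comm. Math. Phys.*, 1982.

[14] X. Guo and O. Zeitouni, "Quenched invariance principle for random walks in balanced random environment," *Probab. Theory Related Fields*, 2012.

[15] N. Berger and J.-D. Deuschel, "A quenched invariance principle for non-elliptic random walk in i.i.d. balanced random environment," *Probab. Theory Related Fields*, 2014.

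[16] H.-J. Kuo and N. Trudinger, "Linear elliptic difference inequalities with random coefficients," *Math. Comp.*, 1990.

[17] C. Mooney, "A proof of the Krylov–Safonov theorem without localization," *arXiv:1811.04914*, 2018.

[18] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," in *Int. Conf. on Machine Learning*, 2003.

[19] F. Wang and C. Zhang, "Label propagation through linear neighborhoods," in *Int. Conf. on Machine Learning*, 2006.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge Univ. Press, 2017.

[21] D. Gilbarg and N. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[22] P. Anselone, *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall, 1971.

[23] U. von Luxburg, M. Belkin, and O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.*, 2008.

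## Supplementary material

Put $h=N^{-1/d}$ and $r=(k/N)^{1/d}$, and set $\sigma_N=1$ for the cosine kernel. The constants $c,C>0$ do not depend on $N$, which is taken large. By Chernoff bounds, the following event has probability tending to one, also conditionally on $x_1$:

- every point of $\mathcal M$ is within $C(\log N)^{1/d}h=o(r)$ of $\mathcal X$;
- the candidates of each $x$ lie within distance $Cr$ and include all other sample points within distance $cr$.

We work on this event. For a finitely supported probability $w$ on a Euclidean space, write
$$b(w)=\sum_vw_vv,\qquad A(w)=\sum_vw_vvv^\top,\qquad s(w)=\operatorname{tr}A(w),\qquad a(w)=\frac{dA(w)}{s(w)}.$$
Call $w$ *balanced* if $b(w)=0$. We regard $w_x=(w_{xy})_y$ as a probability on the vectors $v=\pi_x(y-x)$.

A function $Q(A)=|\Xi A|$ on symmetric $d\times d$ matrices is *admissible* if $\Xi$ is a linear map into a Euclidean space and $c\operatorname{tr}A\le Q(A)\le C\operatorname{tr}A$ for $A\succeq0$.

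### 6.1. The local problem solved by NNK

**Lemma 1.** *The functions $Q_x$ in (4) are admissible. There is a sequence $\varepsilon_N\to0$ such that, for every $x\in\mathcal X$,*
$$|b(w_x)|\le\varepsilon_Ns(w_x),\qquad Q_x(A(w_x))\le(1+\varepsilon_N)\,Q_x(A(w'))\tag{5}$$
*for all balanced $w'$ on $\{\pi_x(y-x):y\in\mathcal X,\ 0<|y-x|\le cr\}$.*

*Proof.* Substitute $\theta_yK(x,y)=t\tilde w_y$, where $t\ge0$ and $\tilde w$ is a probability. The objective (1) becomes $1-2t+t^2(1+\mathcal E)$, with
$$\mathcal E=\sum_{y,y'}\tilde w_y\tilde w_{y'}\Big(\frac{K(y,y')}{K(x,y)K(x,y')}-1\Big).$$
Write $z=y-x$. Direct expansion shows that $\mathcal E$ is a positive multiple of $|\sum_y\tilde w_y\Psi(y)|^2$, where, for the two kernels respectively,
$$\Psi(y)=\Big(\frac{\sigma_N^{2-n}z^{\otimes n}}{\sqrt{n!}}\Big)_{n\ge1},\qquad\Psi(y)=\frac{\big(z+\frac12|z|^2x,\ |z|^2/\sqrt8\big)}{1-|z|^2/4}.$$
At the optimum $t=1/(1+\mathcal E)>0$, and $\mu=\sum_y\tilde w_y\Psi(y)$ has minimal norm in the convex hull of the $\Psi(y)$. Hence
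$$\langle\mu,\Psi(y)\rangle\ge|\mu|^2\ \text{ for all candidates, with equality if }\tilde w_y>0.\tag{6}$$

Since $z=v+\frac12\mathrm{II}_x(vv^\top)+O(|v|^3)$, we have
$$\Psi(y)=\sigma_Nv+\Xi_N(vv^\top)+O(|v|^3/\sigma_N),\tag{7}$$
where, respectively,
$$\Xi_NA=\Big(\frac{\sigma_N}2\mathrm{II}_x(A),\ \frac A{\sqrt2}\Big),\qquad\Xi_NA=\Big(\frac{\mathrm{II}_x(A)+(\operatorname{tr}A)x}2,\ \frac{\operatorname{tr}A}{\sqrt8}\Big).$$
The range of $\Xi_N$ is orthogonal to $T_x\mathcal M$. Also $\Xi_N\to\Xi$ uniformly in $x$, with $|\Xi A|=Q_x(A)$. For the cosine kernel this identity uses $x\cdot\mathrm{II}_x(A)=-\operatorname{tr}A$. The last components of $\Xi$ give the lower bound required for admissibility.

Let $\mu_T$ be the component of $\mu$ in $T_x\mathcal M$. By (7), $|\mu-\mu_T|\le Cs(\tilde w)$. There is a candidate with $\mu_T\cdot v\le-|\mu_T||v|/2$. For any such candidate, (6) and (7) give
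$$0\le-\tfrac12\sigma_N|\mu_T||v|+Cs(\tilde w)|v|^2+C|\mu_T||v|^3/\sigma_N.$$
As $|v|/\sigma_N\to0$, it follows that
$$\sigma_N|\mu_T|\le Cs(\tilde w)|v|.\tag{8}$$
Averaging (7) now yields $|b(\tilde w)|\le Cs(\tilde w)r/\sigma_N^2$ and $|\mu|=(1+o(1))Q_x(A(\tilde w))$. For balanced $w'$, it yields $|\sum w'_y\Psi(y)|=(1+o(1))Q_x(A(w'))$. Minimality of $|\mu|$ proves (5) for $\tilde w$.

Finally, $w_{xy}$ is proportional to $\tilde w_y(1+O(|v|^2/\sigma_N^2))$. Replacing $\tilde w$ by $w_x$ therefore changes $b$ and $A$ by $O(s(\tilde w)r/\sigma_N^2)=o(s(\tilde w))$. □

### 6.2. The limiting rule

Call a locally finite set $\omega\subset\mathbb R^d$ *ample* if it meets every Minkowski sum of an open ball and a ray. Its convex hull is then $\mathbb R^d$. Adding or removing finitely many points preserves ampleness.

We write $\omega_n\to\omega$ for vague convergence of counting measures. For probabilities $w_n$ on $\omega_n$ and a finitely supported $w$ on $\omega$, we write $w_n\to w$ if the weights of the points approaching $\operatorname{supp}w$ converge to those of $w$, and $\sum w_{n,v}(1+|v|^2)$ over all other points tends to zero.

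**Lemma 2.** *Let $Q=|\Xi\,\cdot|$ be admissible and let $\omega\not\ni0$ be ample.*

*(a) The infimum $Q_*$ of $Q(A(w))$ over balanced $w$ on $\omega$ is attained, and all minimizers have the same value $\mu_*=\Xi A(w)$. The matrix $H$ defined by $v^\top Hv=\langle\mu_*,\Xi(vv^\top)\rangle$ is positive definite. For some $\beta$, the polynomial*
$$G(v)=v^\top Hv+\beta\cdot v-Q_*^2$$
*is non negative on $\omega$ and vanishes on the support of every minimizer. Also $G(0)<0$.*

*(b) Let $\omega_n\to\omega$ and $\varepsilon_n\to0$. Let $w_n$ be probabilities on $\omega_n$ with $|b(w_n)|\le\varepsilon_ns(w_n)$ and $Q(A(w_n))\le(1+\varepsilon_n)Q(A(w'))$ for all balanced $w'$ on $\omega_n\cap B(0,1/\varepsilon_n)$. Then a subsequence of $w_n$ converges to a minimizer.*

*Proof.* We have $Q_*>0$, because $\omega$ stays away from $0$. Let $\mu_*$ be the element of least norm in the closure of the convex set $\{\Xi A(w):w\text{ balanced}\}$. Then $|\mu_*|=Q_*$, and $\langle\mu_*,\Xi A(w)\rangle\ge Q_*^2$ for balanced $w$.

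The convex function $b\mapsto\inf\{\langle\mu_*,\Xi A(w)\rangle:b(w)=b\}$ is nowhere $+\infty$ and is finite at $0$. It therefore has a subgradient $-\beta$ at $0$. Testing with point masses gives $G\ge0$ on $\omega$.

Suppose $He=\alpha e$ with $e\ne0$ and $\alpha\le0$. If $\alpha<0$, then $G(v+te)<0$ for $|v|<1$ and all large $t$. If $\alpha=0$, choose the sign of $e$ so that $\beta\cdot e\le0$. Then $G(v+te)\le G(v)<0$ for small $v$ and all $t\ge0$. Both cases contradict ampleness, so $H\succ0$. In particular $G$ has finitely many zeros in $\omega$.

For (b), any balanced probability on $\omega$ is a limit of balanced probabilities on $\omega_n$ with bounded supports. Indeed, move its atoms to the corresponding points of $\omega_n$, and cancel the resulting $o(1)$ mean with $o(1)$ weight on a fixed number of points surrounding $0$. Thus $\limsup Q(A(w_n))\le Q_*$. Consequently $s(w_n)$ is bounded, $b(w_n)\to0$, and
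$$\sum_vw_{n,v}G(v)\le Q_*Q(A(w_n))+\beta\cdot b(w_n)-Q_*^2\le o(1).$$
At the points of $\omega_n$ approaching the zeros of $G$ in $\omega$, we have $G=o(1)$. At all other points, $G(v)\ge c_\omega(1+|v|^2)$ for large $n$. So a subsequence converges to a balanced probability on these zeros, which is a minimizer.

Applying this with $\omega_n=\omega$, first to a minimizing sequence and then to a constant sequence, proves the rest of (a). □

Let $\Pi$ be a homogeneous Poisson process in $\mathbb R^d$. We use its ergodicity and the Mecke formula [20]. Almost surely $\Pi$ is ample. To see this, fix a ball with rational center and radius, and take a net of $O(t^{d-1})$ directions of mesh $c/t$. Each corresponding tube of length $t$ and half the radius is empty with probability at most $e^{-ct}$. Let $t\to\infty$.

Let $\mathcal V$ be the span of $1$, the coordinates of $v$, and the coordinates of $\Xi(vv^\top)$. Almost surely, the evaluations at any $\dim\mathcal V$ distinct points of $\Pi$ are linearly independent on $\mathcal V$, since the relevant determinant is a nonzero polynomial. As $0\ne G\in\mathcal V$, the evaluations at the zeros of $G$ in $\Pi$ are independent. All minimizers give the same integrals on $\mathcal V$, so **the minimizer is almost surely unique**.

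Similarly, any $d$ points of $\Pi$ are linearly independent, and no quadric contains more than $d(d+3)/2$ points. Hence the minimizer has at least $d+1$ atoms, and its matrix $A$ is positive definite.

Apply this rule to $(\Pi-x)\setminus\{0\}$ at each $x\in\Pi$, and define rates by (2). We call the resulting continuous time chain the *Poisson walk* for $Q$. It has zero drift and $\sum_yq_{xy}|y-x|^2=2d$. It therefore leaves $B(x,R)$ by time $t$ with probability at most $2dt/R^2$, and does not explode.

**Lemma 3.** *Condition on $x_1=x$, a Lebesgue point of $\rho$. Rescale space around $x$ by $1/h$ and time by $1/h^2$. Along a further subsequence of any subsequence, there is a coupling in which the following hold almost surely.*

- *The sample near $x$, projected on $T_x\mathcal M$, converges to $\Pi\cup\{0\}$, where $\Pi$ has intensity $\rho(x)$.*
- *At each converging point, the weights converge to those of the Poisson walk for $Q_x$.*
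- *After corresponding points are identified, the walk generated by $L_N$ from any such point converges in total variation on bounded time intervals.*

*Proof.* The rescaled density converges to $\rho(x)$ in $L^1_{\rm loc}$. This gives convergence in law of the point sets, and Skorokhod's theorem gives the coupling. The tangent spaces and the functions $Q_y$ at converging points tend to those at $x$, and $r/h\to\infty$. Lemmas 1 and 2(b), with uniqueness, give convergence of the weights and hence of the rates. Up to a fixed time, the limiting walk stays in a finite set with probability arbitrarily close to one. This gives the last assertion. □

### 6.3. Proof of Proposition 1

*Proof.* Use the coupling of Lemma 3. The limiting weights have at least $d+1$ atoms, which gives the lower bound.

In (8) we may now choose $|v|=O(h)$, and $s(\tilde w)=O(h^2)$. So $\sigma_N\mu_T/h^3$ is bounded, and it converges to some $\beta'$ along a subsequence. Also $\mu/h^2\to\mu_*$ by (7). If $v=h\xi$ has positive weight, equality in (6), divided by $h^4$, reads
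$$\xi^\top H\xi+\beta'\cdot\xi-Q_*^2=o(1+|\xi|^2).$$
Since $H\succ0$, these vectors $\xi$ are bounded, and they approach distinct points of $\Pi$ on one quadric. Thus $\hat k(x_1)\le d(d+3)/2$ eventually. Integration over $x$ and Markov's inequality prove part 1.

For part 2, $Q_x$ is a multiple of the Frobenius norm. Add the points $\pm te$ to $\Pi$, with $|e|=1$ and $t$ small. Every minimizer at the origin has $\|A\|_F\le t^2$, so it puts weight $1-O(t^2)$ on these two points. Hence $A\succeq(1-O(t^2))t^2ee^\top$, which forces $A/t^2\to ee^\top$. By Lemma 2(b), this approximation persists under small perturbations of the two points. By the Mecke formula, $a$ is therefore arbitrarily close to $d\,ee^\top$ with positive probability.

Taylor's formula and (5) give, uniformly on $\mathcal X$,
$$L_N\varphi(x)=a(w_x):\nabla^2\varphi(x)+o(1).\tag{9}$$
On a set of $x$ of positive measure, some $e$ has $d\,\nabla^2\varphi(e,e)\ne\Delta\varphi$. Lemma 3 completes the proof. □

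### 6.4. A maximum principle

This section treats two settings together: the sample, and the Poisson walk of unit intensity. In the latter, $\mathcal M=\mathbb R^d$, $\mathcal X=\Pi$ and $h=1$. Write $L$ for the generator and $Z_t$ for the walk. In both settings,
$$\sum_yq_{xy}|y-x|^2=2d,\qquad\Big|\sum_yq_{xy}(y-x)\Big|\le C_0.$$
In the Poisson setting $C_0=0$. For the sample we use (5), and the fact that the normal part of $y-x$ is $O(|y-x|^2)$. Splitting $Z$ into a martingale and a drift gives
$$E_x|Z_\tau-x|\le\sqrt{2dT}+C_0T\quad\text{for stopping times }\tau\le T.\tag{10}$$

**Regular points.** Let $m=D+8d+6$. A small $\delta>0$ is fixed in Lemma 4, and then a large $C_*\ge2$. Put $\ell_j=C_*j^{1/d}h$. Call $x\in\mathcal X$ *$j$-regular* if

1. every ball of radius $\delta\ell_j$ centered in $\mathcal M\cap B(x,2\ell_j)$ meets $\mathcal X$;
2. $B(x,2\ell_j)$ contains at most $2^j$ points of $\mathcal X$;
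3. for every unit vector $e$ with $|\pi_xe|\ge\frac12$, at most $m$ points $y\in\mathcal X\cap B(x,\ell_j)$ satisfy $|e\cdot(y-x)|\le2^{-j}h$.

Condition on $x\in\mathcal X$, and in the sample setting let $j\le\log_2N$. A net argument bounds the failure probability of condition 1 by $C\delta^{-d}e^{-c(\delta C_*)^dj}$. A Chernoff bound gives $e^{Cj-2^j}$ for condition 2.

For condition 3, take a net of at most $(Cj2^j)^D$ admissible directions with mesh $2^{-j}h/\ell_j$. The slab of doubled width in each such direction contains at most $Cj2^{-j}$ other points in expectation. The failure probability is thus at most $(Cj2^j)^D(Cj2^{-j})^m$.

For large $C_*$, the three bounds sum to at most $C2^{-(8d+5)j}$. Let $J(x)$ be the least $j\ge1$ for which $x$ is $j$-regular, and put $\ell(x)=\ell_{J(x)}$. In the sample setting, $\max J\le\log_2N$ with probability tending to one. We add this to our standing event, so that $\ell(x)=o(r)$. In both settings $4^{(4d+2)J(x)}$ then has bounded expectation. In particular,
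$$V_N=\frac1N\sum_{x\in\mathcal X}4^{(4d+2)J(x)}\quad\text{is bounded in probability.}\tag{11}$$

**Charts.** Fix a small $r_0$. For each $z\in\mathcal M$, the map $\pi_z(\cdot-z)$ identifies a neighborhood of $z$ with the ball $\mathcal D_4$, where $\mathcal D_t=B(0,tr_0)\subset T_z\mathcal M$. We take $r_0$ so small that this map is 2-bi-Lipschitz and that $|\pi_xe|\ge\frac12$ throughout the chart for unit $e\in T_z\mathcal M$. Jumps are $o(1)$, so a jump from $\mathcal D_3$ stays in the chart. In the Poisson setting, every $\mathcal D_t$ is $\mathbb R^d$.

In chart coordinates we have $|L(p\cdot y)|\le C_0|p|$ and $L|y|^2\le C$ on $\mathcal D_3$. For a function $g$ on $\mathcal X\cap\mathcal D_4$, define
$$\partial g(x)=\{p:\ g(y)\ge g(x)+p\cdot(y-x)\text{ for all }y\in\mathcal X\cap\mathcal D_4\}.$$
The next lemma replaces ellipticity.

**Lemma 4.** *Let $x\in\mathcal X\cap\mathcal D_2$, and suppose $Lg\le F$ on $B(x,\ell(x))$ for a constant $F\ge0$. For $p,p'\in\partial g(x)$,*
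$$|p-p'|\le C4^{J(x)}h\,(F+C_0|p|+C_0|p'|).$$
*It suffices that the inequalities defining $\partial g(x)$ hold at the points reachable from $x$.*

*Proof.* Write $\ell=\ell(x)$. We first show that
$$\sum_yq_{zy}|y-z|\ge\frac c{\delta\ell}\qquad(z\in\mathcal X\cap B(x,\ell)),\tag{12}$$
with $c$ independent of $\delta$ and $C_*$. By condition 1, the vectors $\pi_z(y-z)$ with $0<|y-z|\le4\delta\ell$ have a convex hull containing $B(0,\delta\ell)$. Let $t\le4\delta\ell$ be the distance from $z$ to its nearest neighbor. A point mass at that neighbor can be balanced by putting total weight at most $t/(\delta\ell)$ on these vectors. The resulting $w'$ has $s(w')\le t^2+16\delta\ell t\le20\delta\ell t$.

By (5), or by exact optimality in the Poisson setting, $s(w_z)\le C\delta\ell t$. Every jump from $z$ has length at least $t$, so (12) follows.

Now let $e=(p-p')/|p-p'|$. Let $S$ be the set of at most $m$ points in the slab of condition 3, and let $\tau_S$ be the exit time from $S$. Put $T=\ell^2/(128d)$ and $\tau=\tau_S\wedge T$. By (10), $E_x|Z_\tau-x|\le\ell/4$.

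Consider $\chi(y)=\sum_{z\in S}|y-z|$, with ambient distances. At a point $z\in S$, its own summand contributes at least $c/(\delta\ell)$ to $L\chi$, by (12). Each other summand contributes at least $-C_0$, by convexity. Thus $L\chi\ge c/(2\delta\ell)$ on $S$. Since $\chi$ is $m$-Lipschitz, Dynkin's formula gives
$$E_x\tau\le\frac{2\delta\ell}c\cdot\frac{m\ell}4\le\frac T4,$$
where the last inequality fixes $\delta$.

By Markov's inequality, with probability at least $\frac12$ we have both $\tau_S\le T$ and $Z_\tau\in B(x,\ell)$. In that event $Z_\tau$ lies outside the slab. Hence
$$E_x|e\cdot(Z_\tau-x)|\ge2^{-J(x)-1}h.$$
The function $g_p(y)=g(y)-g(x)-p\cdot(y-x)$ is non negative, and Dynkin's formula gives $E_xg_p(Z_\tau)\le T(F+C_0|p|)$. The same holds for $p'$. Finally, $|(p-p')\cdot(y-x)|\le g_p(y)+g_{p'}(y)$ and $2^{J(x)}T/h\le C4^{J(x)}h$. □

**Lemma 5.** *Let $B=B(0,R)\subset\mathcal D_1$ be a chart ball, and put $W=h^d\sum_{x\in\mathcal X\cap B}4^{(2d+1)J(x)}$. Suppose $C_0W^{1/d}$ is at most a sufficiently small constant. If $U\ge0$ vanishes outside $B$ and $LU\ge-f$ on $B$, with $f\ge0$, then*
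$$\max U\le C(R+W^{1/d})\,W^{1/2d}\Big(h^d\sum_{x\in\mathcal X\cap B}f(x)^{2d}\Big)^{1/2d}.$$

*Proof.* Extend $f$ by zero outside $B$, so that $LU\ge-f$ everywhere. Let $\bar U=\max U>0$ and $\Lambda=C_1(R+W^{1/d})$, with $C_1\ge4$. Put $g=-U+\bar U|y|^2/\Lambda^2$.

For $|p|\le\bar U/\Lambda$, the function $g-p\cdot y$ is at least $-\bar U/4$ outside $B$, and at most $-11\bar U/16$ at a maximizer of $U$. So $p\in\partial g(x)$ for some $x\in B$. Let $f^*(x)$ be the maximum of $f$ on $B(x,\ell(x))$. Comparing volumes and using Lemma 4,
$$\Big(\frac{\bar U}\Lambda\Big)^d\le Ch^d\sum_{x\in B}4^{dJ(x)}f^*(x)^d+CW(\Lambda^{-d}+C_0^d)\Big(\frac{\bar U}\Lambda\Big)^d.$$
For large $C_1$, the last term is absorbed into the left side. By Cauchy–Schwarz, the remaining term is at most $CW^{1/2}\big(h^d\sum_x4^{-J(x)}f^*(x)^{2d}\big)^{1/2}$.

By condition 2, a given $y$ lies in $B(x,\ell(x))$ for at most $2^j$ points $x$ with $J(x)=j$. Hence $\sum_x4^{-J(x)}f^*(x)^{2d}\le\sum_yf(y)^{2d}$. □

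For the sample, write $R_N^\lambda=(\lambda-L_N)^{-1}$ and $\|f\|_N=(N^{-1}\sum_{\mathcal X}|f|^{2d})^{1/2d}$.

**Lemma 6.** *There are random variables $K_N$, bounded in probability, such that $\|R_N^\lambda f\|_\infty\le K_N\|f\|_N$ for all $f$ and all $\lambda\ge1$.*

*Proof.* Work on $\{V_N\le V\}$. For fixed $R$, with probability tending to one, every chart ball of radius $R$ contains at most $CR^dN$ points. Then $W\le(CVR^d)^{1/2}$, so Lemma 5 applies if $R=R(V)$ is small.

Let $u=R_N^1|f|\ge|R_N^\lambda f|$ attain its maximum at $x$. Let $\tau$ be the exit time from the chart ball of radius $R$ centered at $x$. Lemma 5, applied to $U(y)=E_y\int_0^\tau e^{-t}|f|(Z_t)\,dt$, gives
$$u(x)\le C(V)\|f\|_N+u(x)E_xe^{-\tau}.$$
By (10), $P_x(\tau\le cR^2)\le\frac12$. Thus $E_xe^{-\tau}\le1-c(V)$, and the claim follows from (11). □

### 6.5. Homogenization of the Poisson walk

Call a nonempty subset of $\Pi$ *closed* if the walk cannot leave it. A *sink* is a minimal closed set.

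**Lemma 7.** *Almost surely there is exactly one sink, and each of its points is reachable from every point of $\Pi$.*

*Proof.* Let $S$ be closed and let $x$ be its point nearest to the origin. For $g(y)=|y|^2$, both $p=0$ and $p'=2x$ satisfy the subgradient inequality at $x$ on $S$. Lemma 4 gives $|x|\le C4^{J(x)}$.

By the Mecke formula and the moment bound on $J$, only finitely many points of $\Pi$ satisfy this inequality. So one finite set meets every closed set. It follows that every closed set contains a sink, and that the sinks, being disjoint, are finite in number. By ergodicity their number is an almost sure constant $n$. Suppose $n\ge2$.

By the Mecke formula, almost every $\Pi$ has the following property: adding Lebesgue almost any finite tuple of points gives a configuration with unique weights and exactly $n$ sinks. Fix such a $\Pi$, with no three collinear points, and take $x,x'$ in different sinks. All other points are at distance at least some $\delta_0>0$ from the segment $[x,x']$. Insert points along this segment at a small equal spacing $t$. Together with $x$ and $x'$, they form a chain.

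At a chain point, the polynomial $G$ of Lemma 2 is strictly convex, negative at that point, and non negative at the adjacent chain points. So no minimizer uses a chain point that is not adjacent.

- At an interior chain point, comparison with equal weights on the two adjacent points gives $s\le Ct^2$. Points off the chain then carry total weight $O(t^2)$ and first absolute moment $O(t^2)$. Balance forces both adjacent weights to be $\frac12+O(t)$.
- At an endpoint, a point mass on the adjacent point can be balanced using weight $O(t)$ on a fixed finite subset of $\Pi$. So $s=O(t)$, and the adjacent weight is $1-O(t)$.

The implied constants depend on $\Pi$ and $\delta_0$ but not on $t$. Fix $t$ so small that all adjacent weights are positive, for all minimizers. By Lemma 2(b), they remain positive under every sufficiently small perturbation of the inserted points. Choose a perturbation with unique weights and $n$ sinks.

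The chain is strongly connected, so at most one new sink meets it. A new sink that avoids the chain uses no inserted point. Its weights are therefore optimal in $\Pi$ as well, and it is an old sink containing neither $x$ nor $x'$. There are thus at most $1+(n-2)$ new sinks, a contradiction. □

Let $\mathbb P_0$ be the law of $\Pi\cup\{0\}$. Let $P_t$ be the transition semigroup of the configuration seen from the walker, and let $a=a(w_0)$.

**Lemma 8.** *For every admissible $Q$ there is a positive definite matrix $\bar a(Q)$ of trace $d$ such that*
$$F_T:=\frac1T\int_0^TP_ta\,dt-\bar a(Q)\to0\quad\text{in }L^1(\mathbb P_0).$$
*It is independent of the intensity, continuous in $Q$, and equivariant under orthogonal maps.*

*Proof.* A dilation leaves the weights unchanged and rescales time, so we take unit intensity. Put $\nu_T=T^{-1}\int_0^T\mathbb P_0P_t\,dt$ for $T\ge1$.

*Uniform integrability.* For an event $E$, let $S=\{x\in\Pi:\Pi-x\in E\}$. By the Mecke formula,
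$$\operatorname{vol}(B(0,1))\,\nu_T(E)=\mathbb E\sum_{x\in\Pi\cap B(0,1)}\frac1TE_x\int_0^T1_S(Z_t)\,dt.$$
Take $\Lambda\ge2$ and $B=B(0,R)$ with $R=\Lambda\sqrt T$. Outside an event of probability $2/\Lambda$, Markov's inequality gives $W\le C\Lambda R^d$ and $|S\cap B|\le C\Lambda\mathbb P_0(E)R^d$.

The exit time from $B$ has finite mean, because $L|y|^2>0$ excludes finite closed sets. Lemma 5 bounds the expected time spent in $S$ before this exit by $C\Lambda^3T\,\mathbb P_0(E)^{1/2d}$. By (10), the exit precedes $T$ with probability at most $C/\Lambda$. Using Cauchy–Schwarz on the exceptional event, we obtain
$$\nu_T(E)\le C\Lambda^3\,\mathbb P_0(E)^{1/2d}+C\Lambda^{-1/2}.\tag{13}$$
Thus the $\nu_T$ have uniformly integrable densities with respect to $\mathbb P_0$. They have weak $L^1$ limit points as $T\to\infty$. Each is invariant, since $\nu_T(P_tg-g)=O(t/T)$ for bounded $g$.

*Uniqueness.* Suppose there were two different absolutely continuous invariant probabilities. The positive and negative parts of their difference would be invariant and mutually singular. Let $E_\pm$ be the disjoint events on which their densities are positive. By invariance and ergodicity of $\Pi$, the sets $\{x\in\Pi:\Pi-x\in E_\pm\}$ would almost surely be nonempty, closed and disjoint. This contradicts Lemma 7.

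So there is a unique such probability $\nu$. It is ergodic by uniqueness, and $\nu_T\to\nu$ weakly in $L^1$.

*Averaging.* Define $\bar a(Q)=\int a\,d\nu$. It is positive definite with trace $d$, because $a$ is. The ergodic theorem gives $\nu(|F_T|)\to0$. The semigroup property gives
$$\mathbb E_0|F_{T'}|\le\nu_{T'}(|F_T|)+CT/T'.$$
Let $T'\to\infty$ and then $T\to\infty$.

*Dependence on $Q$.* Equivariance follows from uniqueness. Let $Q_n\to Q$. The constants in (13) are uniform in $n$, so the invariant measures $\nu^{(n)}$ have uniformly integrable densities. By Lemma 2(b), almost surely $a^{(n)}\to a$ and $P_t^{(n)}g\to P_tg$ for every bounded measurable $g$. Any weak limit of $\nu^{(n)}$ is therefore invariant for $Q$ and equals $\nu$. Hence $\bar a(Q_n)\to\bar a(Q)$. □

### 6.6. Proof of Theorem 1

*Proof.* Set $\bar a(x)=\bar a(Q_x)$. By Lemma 8 this is a well defined continuous field. If $\sigma=0$, or if $\mathcal M$ is a round sphere, then $Q_x$ is orthogonally invariant, and so $\bar a(x)=I$.

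We use the standard $L^p$ theory for uniformly elliptic operators with continuous coefficients [21, Chapter 9], transferred to $\mathcal M$ by charts. For $\lambda>0$, the map $\lambda-\mathcal L:W^{2,2d}(\mathcal M)\to L^{2d}(\mathcal M)$ has a bounded inverse $R^\lambda$, and $W^{2,2d}$ embeds compactly in $C(\mathcal M)$. On a domain $\Omega$ as in Corollary 1.1, the Dirichlet problem with smooth data has a unique $W^{2,2d}$ solution.

Let $\varphi$ be smooth and put $e_N=L_N\varphi-\mathcal L\varphi$. By (9), $e_N$ is uniformly bounded. For $t=Th^2$, define
$$\bar e_N=\frac1t\int_0^te^{sL_N}e_N\,ds.$$
Since $\|L_NR_N^\lambda\|_{\infty\to\infty}\le2$, we have $\|R_N^\lambda(e_N-\bar e_N)\|_\infty\le t\|e_N\|_\infty\to0$.

By (9) and Lemma 3, for almost every $x$, the conditional law of $\bar e_N(x_1)$ given $x_1=x$ converges to the law of $F_T:\nabla^2\varphi(x)$. Here $F_T$ is computed for $Q_x$ at intensity $\rho(x)$. Lemma 8 and bounded convergence give, on the standing event,
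$$\lim_{T\to\infty}\limsup_{N\to\infty}\mathbb E\|\bar e_N\|_N^{2d}=0.$$
With Lemma 6, this proves $\|R_N^\lambda e_N\|_\infty\to0$ in probability.

Given $f\in C(\mathcal M)$ and $\gamma>0$, choose a smooth $\varphi$ within $\gamma$ of $R^\lambda f$ in $W^{2,2d}$. Then
$$R_N^\lambda f-\varphi=R_N^\lambda\big(f-(\lambda-\mathcal L)\varphi\big)+R_N^\lambda e_N.$$
The continuous function $f-(\lambda-\mathcal L)\varphi$ has $L^{2d}$ norm at most $C_\lambda\gamma$. By the law of large numbers and Lemma 6, the first term is at most $C_\lambda K_N\gamma$ with probability tending to one. Letting $\gamma\to0$ proves (3). □

We also justify the last claim of Remark 2. On a hypersurface with curvature matrix $H_x\succ0$, the rescaled function $2Q_x/\sigma$ tends to $Q(A)=|H_x:A|$ as $\sigma\to\infty$. The linear map $H_x^{1/2}$ turns the walk for $Q$ into the walk for the orthogonally invariant function $|\operatorname{tr}A|$, up to a time change with rate bounded above and below. A time change multiplies the invariant density by the reciprocal rate, so it changes the averaged covariance only by a scalar. Hence $\bar a(Q)\propto H_x^{-1}$, and continuity gives the claim.

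### 6.7. Proof of Theorem 2

Let $\mathcal U_N=\{u:\mathcal X\to\mathbb R:\ \|u\|_\infty\le1,\ \|L_Nu\|_\infty\le1\}$.

**Lemma 9.** *For every $\gamma>0$ there is $\Lambda$ such that, for large $N$, the following holds with probability at least $1-\gamma$. For every $u\in\mathcal U_N$ there is a $\Lambda$-Lipschitz function $\psi:\mathcal M\to[-1,1]$ with $\|u-\psi\|_N\le\gamma$.*

*Proof.* By (11) we may work on $\{V_N\le V\}$ for a large fixed $V$. Fix a chart.

*Step 1: most points are close to contact points.* We adapt the sliding argument of [17]. For fixed $\alpha\ge\alpha_0=\max(1,4/r_0^2)$, put $g_\alpha=u+\alpha|y|^2$ on $\mathcal X\cap\mathcal D_4$. Let $\Gamma_\alpha$ be the supremum of its affine minorants, and let
$$\mathcal A_\alpha=\{x\in\mathcal X\cap\mathcal D_2:\partial g_\alpha(x)\ne\emptyset\}.$$
We have $\Gamma_\alpha(z)\ge\alpha|z|^2-1$. Also $\Gamma_\alpha\le C\alpha$ on the convex hull of the sample, which contains $\mathcal D_{7/2}$. So $\Gamma_\alpha$ is $C\alpha$-Lipschitz on $\mathcal D_3$.

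If $x\in\mathcal A_\alpha$ and $p\in\partial g_\alpha(x)$, then $\Gamma_\alpha(x)=g_\alpha(x)$, the vector $p$ is a subgradient of $\Gamma_\alpha$ at $x$, and $p+2\alpha x\in\partial g_{2\alpha}(x)$. In particular $\mathcal A_\alpha\subset\mathcal A_{2\alpha}$. Lemma 4 gives
$$\operatorname{diam}\partial g_{2\alpha}(x)\le C\alpha4^{J(x)}h\qquad(x\in\mathcal A_{2\alpha}).\tag{14}$$

For $z\in\mathcal D_1$, choose a subgradient $p(z)$ of $\Gamma_\alpha$ at $z$, and set $\zeta(z)=p(z)+2\alpha z$. Let $x(z)$ minimize $g_{2\alpha}(y)-\zeta(z)\cdot y$ over the sample in the chart. Equivalently, it minimizes
$$\big[g_\alpha(y)-\Gamma_\alpha(z)-p(z)\cdot(y-z)\big]+\alpha|y-z|^2.$$
The bracket is non negative. At the sample point nearest to $z$, the whole expression is at most $2+o(1)$. Hence $|x(z)-z|<r_0$, so $x(z)\in\mathcal A_{2\alpha}$, with $\zeta(z)\in\partial g_{2\alpha}(x(z))$.

Monotonicity of subgradients gives $|\zeta(z)-\zeta(z')|\ge2\alpha|z-z'|$. By (14), the set $\{z:x(z)=x\}$ has diameter at most $C4^{J(x)}h$. If moreover $x\in\mathcal A_\alpha$, the same comparison between $\zeta(z)$ and $p+2\alpha x$ gives $|z-x|\le C4^{J(x)}h$.

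Consequently, for $n\ge1$, the set $E_\alpha=\{z\in\mathcal D_1:\operatorname{dist}(z,\mathcal A_\alpha)>nh\}$ satisfies
$$\operatorname{vol}(E_\alpha)\le Ch^d\sum_{x\in\mathcal A_{2\alpha}\setminus\mathcal A_\alpha}4^{dJ(x)}+Ch^d\sum_{x:\,C4^{J(x)}>n}4^{dJ(x)}.$$
The last term is at most $CV/n$. The first term, summed over $\alpha=2^i\alpha_0$ for $0\le i<n$, is at most $CV$. Define $\mathcal A'_\alpha$ and $E'_\alpha$ in the same way for $-u$. For one of these $n$ values of $\alpha$,
$$\operatorname{vol}(E_\alpha\cup E'_\alpha)\le CV/n.$$
Fix that value.

Let $\mathcal N(z)$ count the sample points within chart distance $h$ of $z$. Condition 2 gives $\int_{\mathcal D_1}\mathcal N^2\le CV$. If $y\in\mathcal X\cap\mathcal D_{1/2}$ is farther than $(n+1)h$ from $\mathcal A_\alpha$ or from $\mathcal A'_\alpha$, then $B(y,h)\subset E_\alpha\cup E'_\alpha$. By Cauchy–Schwarz, such points form a fraction at most $CV/\sqrt n$ of the sample.

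*Step 2: nearby upper and lower contact points have nearly equal values.* Call $y\in\mathcal X$ *$\kappa$-good* if there is $y^*\in\mathcal X$ with the following property. From each sample point within $3(n+1)h$ of $y$, with probability at least $\kappa$, the walk stays in $B(y,h/\kappa)$ until time $h^2$ and is then at $y^*$. This notion does not involve $u$. Lemmas 3 and 7 imply
$$\lim_{\kappa\to0}\limsup_{N\to\infty}\mathbb P(x_1\text{ is not $\kappa$-good})=0.$$

Let $y\in\mathcal D_{1/2}$ be $\kappa$-good and within $(n+1)h$ of both $x\in\mathcal A_\alpha$ and $x'\in\mathcal A'_\alpha$. For $p\in\partial g_\alpha(x)$, the function $g=g_\alpha-g_\alpha(x)-p\cdot(\cdot-x)$ is non negative, vanishes at $x$, and satisfies $L_Ng\le C\alpha$. Apply Dynkin's formula, stopped at time $h^2$ or on leaving $B(y,h/\kappa)$. It gives $\kappa g(y^*)\le C\alpha h^2$.

Therefore $u(y^*)-u(x)=O(h)$, with a constant depending on $n$ and $\kappa$ but not on $u$. Likewise $u(y^*)-u(x')=O(h)$.

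Put $\psi^-=\Gamma_\alpha-\alpha|\cdot|^2$, and let $-\psi^+$ be the corresponding function for $-u$. Both are $C2^n\alpha_0$-Lipschitz on $\mathcal D_3$. They satisfy $\psi^-\le u\le\psi^+$ on the sample, with $\psi^-(x)=u(x)$ and $\psi^+(x')=u(x')$. Hence
$$0\le u(y)-\psi^-(y)\le\psi^+(y)-\psi^-(y)=O(h).$$

*Step 3: gluing.* Cover $\mathcal M$ by the sets $\mathcal D_{1/2}$ of finitely many charts. Truncate each $\psi^-$ to $[-1,1]$ and combine them with a fixed smooth partition of unity. The result $\psi$ has Lipschitz constant at most $C2^n\alpha_0$. It differs from $u$ by $O(h)$ outside the exceptional points of Steps 1 and 2. Choose $n$ large and then $\kappa$ small. □

*Proof of Theorem 2.* For $u\in\mathcal U_N$ and $\lambda\ge1$, the identity $u=\lambda R_N^\lambda u-R_N^\lambda L_Nu$ gives $\|u-\lambda R_N^\lambda u\|_\infty\le1/\lambda$. With $\psi$ from Lemma 9, Lemma 6 gives $\|R_N^\lambda(u-\psi)\|_\infty\le K_N\gamma$. The convergence (3) is uniform over the compact set of $\Lambda$-Lipschitz functions bounded by one. Since $\gamma$ is arbitrary,
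$$\sup_{u\in\mathcal U_N}\ \inf_{f\in\mathcal K_\lambda}\ \max_{\mathcal X}|u-f|\le\frac1\lambda+o_{\mathbb P}(1),\tag{15}$$
where $\mathcal K_\lambda=\{\lambda R^\lambda\psi:\|\psi\|_\infty\le1\}$ is relatively compact in $C(\mathcal M)$.

From any subsequence, extract one along which, almost surely, (15) holds with an $o(1)$ term for all integers $\lambda$, and (3) holds for $\lambda=1$ and a countable dense set of $f$. Fix such a realization.

Take a continuous partition of unity $(\chi_i)$ with $\chi_i(x_j)=\delta_{ij}$ and supports of diameter $o(1)$. Define
$$T_Nf=\sum_i(R_N^1f)(x_i)\,\chi_i,\qquad f\in C(\mathcal M).$$
Then $T_N\to R^1$ strongly. The nonzero eigenvalues of $T_N$ are those of $R_N^1$, and restriction to $\mathcal X$ identifies their generalized eigenspaces.

If $\|f_N\|_\infty\le1$, then $\frac12R_N^1f_N\in\mathcal U_N$. By (15), the sequence $T_Nf_N$ is totally bounded. As each $T_N$ has finite rank, the family $(T_N)$ is collectively compact: the union of the images of the unit ball is relatively compact. The same holds after complexification.

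We now apply the following theorem [22, Chapter 4], used for graph Laplacians in [23]. *Suppose a collectively compact sequence converges strongly to $T$, and fix a contour in the resolvent set of $T$ that has $0$ in its exterior. Then the contour eventually lies in the resolvent sets of the sequence, and the associated spectral projections converge strongly to that of $T$ and eventually have the same rank.*

The map $z\mapsto(1-z)^{-1}$ takes the eigenvalues of $L_N$ and $\mathcal L$ to the nonzero eigenvalues of $T_N$ and $R^1$. Equality of ranks gives the eigenvalue count. The images of $f_1,\dots,f_n$ under the spectral projections of $T_N$ give the required basis. Since the initial subsequence was arbitrary, the conclusions hold in probability. □

### 6.8. Proofs of Corollaries 1.1 and 2.1

*Proof.* Suppose $v\in W^{2,2d}(\mathcal M)$ satisfies $\mathcal Lv=F$ on $\Omega$, where $F$ is constant. Choose a continuous $f$ that equals $v-F$ on $\overline\Omega$ and is close to $v-\mathcal Lv$ in $L^{2d}$. The function $v_N=R_N^1f$ satisfies $L_Nv_N-F=v_N-v$ on $\Omega$. By Theorem 1, for any $\gamma>0$ we can thus arrange, with probability tending to one, that
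$$\max_{\mathcal X}|v_N-v|\le\gamma,\qquad\max_{\mathcal X\cap\Omega}|L_Nv_N-F|\le\gamma.\tag{16}$$

First let $v$ be a $W^{2,2d}$ extension of the solution of $\mathcal Lv=-1$ in $\Omega$ with zero boundary values, and take $\gamma=\frac12$. Dynkin's formula shows that the exit time $\tau$ from $\Omega$ satisfies $\max_xE_x\tau\le C$. So the propagation equations have the unique solution $u_N(x)=E_xg(Z_\tau)$.

Next let $v$ be a $W^{2,2d}$ extension of $u|_\Omega$, so that $F=0$. By (16) and Dynkin's formula, $|u(x)-E_xv(Z_\tau)|\le C\gamma$ on $\mathcal X\cap\Omega$. The exit point lies within $Cr$ of $\partial\Omega$, where the continuous functions $v$ and $g$ agree. Hence $\max_{\mathcal X}|u_N-u|\le C\gamma+o(1)$. This proves Corollary 1.1.

Corollary 2.1 follows from Theorem 2, because the two datasets have the same operator $\mathcal L$. □
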